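\documentclass{article}
\usepackage{times}
\usepackage{hyperref,amsmath,amsthm}

\title{Deep Stochastic Kernels from the Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\lrangle}[1]{\langle #1 \rangle}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\step}{step}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\maketitle

\begin{abstract}
Hazan and Jaakkola showed that the kernel of a network with two infinitely wide layers is a bivariate Gaussian expectation with an explicit covariance matrix. We give a short and complete proof of their theorem. For finitely many first-layer units the statement is linear algebra. When these units are sampled at random, the law of large numbers carries both the Gaussian law and its covariance to the infinite network. The proof uses no continuity, no moment estimates and no Hilbert space theory. It assumes only that the integrals in the statement exist.
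\end{abstract}

\section{Introduction}
\label{sec:introduction}

Infinitely wide neural networks can be trained as kernel machines, provided that their kernels can be computed. With one intermediate layer the kernel is an integral over a weight vector. With two such layers the weights of a deep unit form a function, and the kernel is an integral over a space of functions. Hazan and Jaakkola \cite{Hazan15} draw this function from a Gaussian process. Their main result, Theorem 1 of \cite{Hazan15}, reduces the resulting kernel to an integral in the plane.

Their proof has two parts. The responses of a deep unit are shown to be Gaussian, and then the covariance is computed by exchanging the expectation over the process with the integrals over the first layer. The first part is sketched in a footnote by means of Riemann--Stieltjes sums, which need regularity of the process and of the transfer function. The second part needs a moment bound that is left implicit. The standard rigorous argument replaces the sums by an orthogonal projection in $L^2$, and it needs the same moment bound.

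In this work both parts come from one approximation. We estimate the two responses using two independent random samples of first-layer units. The estimates are jointly Gaussian. They are empirical averages, and so is their covariance, hence all three converge by the law of large numbers. The projection, the moment bound and the exchange of expectations are then unnecessary. The tools are classical, and our contribution is this shorter way of combining them.

We first recall the network and the two facts from probability that we use. We then prove the theorem, and observe that the same sample settles when its integrals exist and that the same proof covers convolutional layers. We close with a comparison to earlier proofs.

\section{Background}
\label{sec:background}

We follow the notation of \cite{Hazan15}. Let $f:R \rightarrow R$ be a Borel transfer function, such as $\relu(t)=\max(0,t)$ or $\step(t)=1[t \ge 0]$. The units of the first layer are indexed by $w \in R^d$ and weighted by the measure $\mu=N(0,I)$. On the input $x \in R^d$, unit $w$ outputs $\phi_x(w)=f(\lrangle{w,x})$. A unit of the second layer is a function $u:R^d \rightarrow R$, and its linear response is
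$$\lrangle{\phi_x,u}_\mu = E_{w \sim \mu}[\phi_x(w)u(w)].$$
The function $u$ is drawn from a centered Gaussian process $GP(C)$. Thus any finitely many of its values form a centered, possibly degenerate, Gaussian vector, and $E_u[u(w)u(w')]=C(w,w')$. As usual when sample paths are integrated, the process is taken to be jointly measurable in $w$ and the random outcome. The stochastic kernel of the network is
\begin{equation}
\label{eq:kernel}
k^{(2)}_f(x_1,x_2)=E_u\big[f(\lrangle{\phi_{x_1},u}_\mu)\,f(\lrangle{\phi_{x_2},u}_\mu)\big].
\end{equation}

Our first tool is Kolmogorov's strong law of large numbers \cite{Durrett19}: if $w_1,w_2,\dots$ are independent with law $\mu$ and $g$ is $\mu$-integrable, then $\frac1n\sum_{k=1}^n g(w_k) \rightarrow E_w[g(w)]$ almost surely. By Fubini's theorem, an event in a product of two probability spaces has probability one exactly when almost all of its sections do, in either direction. Hence the strong law also holds for a jointly measurable random function $g$ that is independent of the $w_k$ and almost surely integrable.

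Our second tool is the textbook fact that limits of Gaussian vectors are Gaussian, which \cite{Hazan15} also invoke. We include its proof.

\begin{lemma}
\label{lemma:limit}
If random vectors $Z_n \sim N(0,S_n)$ converge almost surely to $Z$, then $S_n$ converges to a matrix $S$ and $Z \sim N(0,S)$.
\end{lemma}
\begin{proof}
By bounded convergence, $\exp(-t^\top S_n t/2)$ tends to $\chi(t)=E[e^{i\lrangle{t,Z}}]$. The function $\chi$ is continuous and $\chi(0)=1$, so $t^\top S_n t$ has a finite limit for all small $t$, and by scaling for all $t$. By polarization $S_n$ converges to some $S$. Therefore $\chi(t)=\exp(-t^\top S t/2)$.
\end{proof}

\section{Stochastic kernels from randomly sampled units}
\label{sec:main}

The theorem is stated in \cite{Hazan15} without explicit hypotheses. We assume only what gives the statement a meaning: the responses exist almost surely as finite Lebesgue integrals, and the entries of $\Sigma$ below exist as finite Lebesgue integrals. Otherwise $f$ and $C$ are arbitrary.

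\begin{theorem}[Hazan and Jaakkola]
\label{theorem:main}
The responses $z_r=\lrangle{\phi_{x_r},u}_\mu$, $r=1,2$, have the joint law $N(0,\Sigma)$, where
$$\Sigma_{rs}=E_{w,w'}\big[f(\lrangle{w,x_r})\,C(w,w')\,f(\lrangle{w',x_s})\big]$$
and $w,w'$ are independent with law $N(0,I)$. Consequently, whenever either side is defined,
$$k^{(2)}_f(x_1,x_2)=E_{(z_1,z_2) \sim N(0,\Sigma)}\big[f(z_1)f(z_2)\big].$$
\end{theorem}

\begin{proof}
Draw units $w_1,w'_1,w_2,w'_2,\dots$ from $\mu$, independently of each other and of $u$, and set
$$a_n=\frac1n\sum_{k=1}^n \phi_{x_1}(w_k)u(w_k), \qquad b_m=\frac1m\sum_{l=1}^m \phi_{x_2}(w'_l)u(w'_l).$$
When the units are held fixed, $(a_n,b_m)$ is a linear image of finitely many values of $u$. Hence it is a centered Gaussian vector, and
$$E_u[a_nb_m]=\frac1n\sum_{k=1}^n\frac1m\sum_{l=1}^m h(w_k,w'_l), \qquad h(w,w')=\phi_{x_1}(w)C(w,w')\phi_{x_2}(w').$$
Apply the strong law to each of the four averages.\footnote{Since $h$ is integrable, $h(w_k,\cdot)$ is almost surely integrable for every $k$, and it is independent of the $w'_l$. This covers the inner average. The function $w \mapsto E_{w'}[h(w,w')]$ is integrable as well, which covers the outer one.} With probability one, $a_n \rightarrow z_1$, $b_m \rightarrow z_2$ and
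$$\lim_{n}\lim_{m}E_u[a_nb_m]=\lim_n\frac1n\sum_{k=1}^n E_{w'}[h(w_k,w')]=\Sigma_{12}.$$
So we may fix one choice of the units for which these limits hold for almost every $u$.

By Lemma \ref{lemma:limit} with $m \rightarrow \infty$, each pair $(a_n,z_2)$ is centered Gaussian and $E_u[a_nz_2]=\lim_m E_u[a_nb_m]$. By the same lemma with $n \rightarrow \infty$, the pair $(z_1,z_2)$ is centered Gaussian and $E_u[z_1z_2]=\Sigma_{12}$. This identity for the inputs $(x_r,x_r)$ reads $E_u[z_r^2]=\Sigma_{rr}$. Thus $(z_1,z_2) \sim N(0,\Sigma)$, and the kernel formula is Equation (\ref{eq:kernel}).
\end{proof}

The second sample is what keeps the proof free of estimates. With a single sample the covariance would contain the diagonal terms $h(w_k,w_k)$, which need not be integrable. With two samples every term is integrable and has mean $\Sigma_{12}$.

The proof of the theorem is now complete. As a by-product, the same sample recovers the known criterion for the existence of the responses \cite{Rajput72}, and shows that the existence of $\Sigma$ is automatic.

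\begin{corollary}
\label{cor:exist}
Let $\sigma(w)=\sqrt{C(w,w)}$. The response $\lrangle{\phi_x,u}_\mu$ exists almost surely if and only if
\begin{equation}
\label{eq:moment}
E_w\big[|\phi_x(w)|\,\sigma(w)\big]<\infty.
\end{equation}
If this holds for $x_1$ and $x_2$, then all entries of $\Sigma$ exist.
\end{corollary}
\begin{proof}
Condition (\ref{eq:moment}) is sufficient by Tonelli's theorem, since $E_u|u(w)| \le \sigma(w)$. Conversely, suppose that the response exists, and define $a_n$ as above with $x_1=x$. By the strong law $a_n$ converges, so
$$\frac1n\,\phi_x(w_n)u(w_n)=a_n-\frac{n-1}{n}\,a_{n-1} \rightarrow 0$$
almost surely. For almost every choice of the units, Lemma \ref{lemma:limit} shows that the standard deviations $|\phi_x(w_n)|\sigma(w_n)/n$ also tend to zero. The second Borel--Cantelli lemma then gives $\sum_n \mu(|\phi_x|\sigma>n)<\infty$, which is (\ref{eq:moment}). The last claim follows from $|C(w,w')| \le \sigma(w)\sigma(w')$.
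\end{proof}

In particular, the theorem applies whenever $C$ is bounded and $f$ grows at most polynomially. This includes the $\relu$ and $\step$ networks with Ornstein--Uhlenbeck or squared exponential covariance that are studied in \cite{Hazan15}.

\section{Convolutional layers}
\label{sec:cnn}

In the convolutional networks of \cite{Hazan15}, a first-layer unit $w \in R^{d_1}$ acts on several patches of the input. A deep unit therefore receives a vector-valued feature function, and its weights are vector-valued too. Our proof used neither the form of $\phi_x$ nor the Gaussian form of $\mu$, so it extends to this setting.

\begin{corollary}
Let $\mu$ be a probability measure on $R^{d_1}$ and let $\phi_1,\phi_2:R^{d_1} \rightarrow R^{d_2}$ be measurable. Let $u$ be a jointly measurable centered Gaussian process with values in $R^{d_2}$ and covariance $C(w,w')=E_u[u(w)u(w')^\top]$. If
$$z_r=E_w[\phi_r(w)^\top u(w)] \quad \mbox{and} \quad \Sigma_{rs}=E_{w,w'}[\phi_r(w)^\top C(w,w')\phi_s(w')]$$
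exist in the sense of Section \ref{sec:main}, then $(z_1,z_2) \sim N(0,\Sigma)$.
\end{corollary}
\begin{proof}
In the proof of Theorem \ref{theorem:main}, replace $\phi_{x_r}(w)u(w)$ by $\phi_r(w)^\top u(w)$ and take $h(w,w')=\phi_1(w)^\top C(w,w')\phi_2(w')$.
\end{proof}

\section{Related work}
\label{sec:related}

Gaussian processes entered the study of infinite networks through \cite{Neal95, Williams97}, and kernels for rectified linear and step units were computed in \cite{Cho09}. The two-layer construction and Theorem \ref{theorem:main} are due to \cite{Hazan15}. Later works \cite{Lee18, Matthews18} obtain a similar recursion for networks with independent weights as their widths grow. Those are central limit theorems for sums scaled by $n^{-1/2}$. Here the weights of a deep unit are values of one correlated process, and the sums are scaled by $n^{-1}$.

The closest argument is the original one \cite{Hazan15}, from which we keep the idea of passing to the limit in finite Gaussian sums. Our proof departs from it in two ways. First, the points are random. Riemann sums can fail for a general covariance: if $u(w)$ is one standard normal variable times the indicator that the first coordinate of $w$ is irrational, then their limit depends on the choice of evaluation points. Second, the limit that proves Gaussianity also delivers $\Sigma$, so the separate computation of the covariance is removed along with the bound that justifies it.

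That path integrals of measurable Gaussian processes are Gaussian is classical \cite{RajputCambanis72, Rajput72}. The shortest earlier proof that we know is the folklore argument in a Gaussian Hilbert space (see \cite{Janson97} for the framework). At the generality of Theorem \ref{theorem:main} it has five steps:
\begin{enumerate}
\item Deduce (\ref{eq:moment}) from the existence of the responses.
\item Deduce from Minkowski's inequality that $E_w|\phi_{x_r}(w)u(w)|$ is square integrable.
\item Exchange expectations to show that $z_r$ is orthogonal to every variable orthogonal to all $u(w)$, and conclude from the projection theorem that $z_r$ lies in their closed span.
\item Show that this closed span is Gaussian, as in Lemma \ref{lemma:limit}.
\item Exchange expectations again to compute $\Sigma$.
\end{enumerate}
Our proof keeps the fourth step and replaces the other four by the strong law. Fubini's theorem is applied only to null sets and to the deterministic function $h$. If one assumes (\ref{eq:moment}) from the outset, the projection argument is also short, and our saving is then in tools more than in lines. Another classical route, in the spirit of \cite{Uhlenbeck30}, computes all moments of the integral by summing over pairings. It needs (\ref{eq:moment}) too, as well as the fact that moments determine the Gaussian law.

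Random sampling of integrals is also an old idea. Random Riemann sums are studied in \cite{Kieffer82}, random designs for integrals of processes in \cite{Schoenfelder82}, and random hidden units in \cite{Rahimi07}. To our recollection, the device of combining the strong law with Fubini's theorem to fix one sample for almost all paths appears in the theory of integrals of stable processes \cite[Chapter 11]{Samorodnitsky94}, and we claim no credit for it. What we add is the iterated limit over two samples, which identifies the covariance with no prior moment bound. We do not know of an earlier proof of the theorem along these lines.

\section{Discussion}

The kernel formula of \cite{Hazan15} is the bilinearity of covariance for a finite layer, carried to the limit by the law of large numbers. This proves the formula for every transfer function and covariance for which it is defined, and for convolutional layers as well. The stability bound in \cite{Hazan15} is a separate statement, derived there from earlier work, and we have not treated it.

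Our argument gives no rate of convergence for the sampled layer, since the strong law gives none under integrability alone. It would be useful to know how many sampled units are needed to approximate $k^{(2)}_f$ uniformly over the inputs, especially when $f$ is discontinuous and $\Sigma$ is nearly singular.

\end{document}
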